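# Fictitious Play in Concave-Affine Games

Claude

*Autonomous unpublished manuscript*

**Abstract** Fictitious play is known to approach equilibrium in nondegenerate $2\times n$ games. We extend this to a player who chooses a number from a finite set or a compact interval and has a strictly concave payoff, continuously differentiable in the interval case. Her opponent has any compact action set and a payoff that is affine in some statistic of that number. If the statistic is strictly monotone and the game is nondegenerate, every discrete or continuous fictitious play process approaches equilibrium. For every nonmonotone statistic with at least three values, convergence fails robustly in some such game. We also prove convergence when both players have concave payoffs of this kind and actions are strict complements for one and strict substitutes for the other. Finally, in disclosure games with a smooth, strictly concave receiver payoff, the receiver's average policy and the sender's empirical strategy approach equilibrium.

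*Journal of Economic Literature* classification numbers: C72, D83.

**Key words** Fictitious Play, Learning Process, Diminishing Returns, Disclosure.

## 1 Introduction

Fictitious play goes back to Brown (1951). Two players meet repeatedly, and in each round both choose best responses to the empirical distribution of the other's past actions. The process *approaches equilibrium* if these distributions converge to the set of Nash equilibria. We write FP for the discrete process and CFP for its continuous time version.

Convergence holds in zero-sum games (Robinson, 1951), in dominance solvable games (Milgrom and Roberts, 1991), and in games with identical interests (Monderer and Shapley, 1996). Krishna (1992) obtained it, under a tie-breaking rule, for finite games with strategic complementarities and diminishing returns; see also Berger (2008). Shapley (1964) showed that it can fail in a $3\times3$ game.

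One convergence theorem is of a different kind. Extending the $2\times2$ result of Miyasawa (1961), Berger (2003) proved convergence in all nondegenerate $2\times n$ games. Here the players' interests need be neither aligned nor opposed. The price is that one player has only two actions, which allows the process to be projected onto a plane. Liang, Mohammadi and Zhang (2026) extend the geometric approach to other preferences and keep this restriction. In most applications, however, a player chooses a price, a quantity or a tax rate from many possible levels.

A binary choice has two properties for free. The chooser's payoff is concave in it, and the opponent's payoff is affine in it. Our main result is that these two properties suffice, however many levels there are. Say that a player has *diminishing returns* if she chooses from a finite set of numbers or a compact interval, and her payoff is strictly concave in her choice (and continuously differentiable on an interval). We prove the following.

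- Let player 1 have diminishing returns, and let player 2's payoff be affine in a strictly monotone statistic of her action. If the game is nondegenerate, fictitious play approaches equilibrium (Theorem 1). No relation between the two payoff functions is assumed.
- For *every* nonmonotone statistic with at least three values, the corresponding statement is false (Theorem 2).
- If both players have diminishing returns, and actions are strict complements for one and strict substitutes for the other, fictitious play approaches equilibrium (Theorem 3). This is the sign pattern that Krishna's theorem leaves out; Monaco and Sabarwal (2016) discuss such games. Monotone marginal payoffs for only one player are not enough (Proposition 1).
- In disclosure games with finitely many types and messages and a smooth, strictly concave receiver payoff, fictitious play in the strategic form leads the receiver's average policy and the sender's empirical strategy to equilibrium (Theorem 4).

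For two players on intervals, Corchón and Mas-Colell (1996) and Ghosh (2026) prove convergence of the planar dynamics in which each player moves toward her best response to a single action of the opponent. A fictitious player responds to the whole distribution of past actions. Theorem 2 shows that this difference matters.

In Theorem 1 the payoff matrix of player 1 may have any rank, so a planar projection is not available. The proof uses an energy function instead. Its kinetic part is the loss that player 1 would incur by playing her own average action. Its potential part is obtained by integrating her marginal payoff along the opponent's reaction curve. Differentiating best response payoffs is a technique from the zero-sum theory of Hofbauer (1995), Harris (1998), and Hofbauer and Sorin (2006). The passage to discrete time follows Benaïm, Hofbauer and Sorin (2005).

Section 2 fixes notation and defines the processes. Sections 3 to 6 treat CFP, and Section 7 carries the results over to FP.

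## 2 Fictitious Play

### 2.1 Notation

Players 1 and 2 have compact metric action spaces $A$ and $B$, each with at least two points, and continuous payoff functions $u$ and $v$ on $A\times B$. Mixed strategies $p\in\Delta(A)$ and $q\in\Delta(B)$ carry the weak topology, and payoffs are extended to them by expectation. The sets of mixed best responses are $BR(q)$ and $BR(p)$. A *$\delta$-best response* earns within $\delta$ of the maximal payoff.

Player 1 has *diminishing returns* if $A\subset\mathbb R$ is a finite set or a compact interval and each $u(\cdot,b)$ is strictly concave. On an interval we also require a jointly continuous derivative $u'(a,b)$ with respect to $a$. If $A$ is finite, functions on $A$ are extended to the convex hull $\bar A$ by linear interpolation, and $u'$ is the slope between adjacent actions. Strict concavity then means that these slopes strictly decrease, which is no restriction if $|A|=2$. The definition for player 2 is analogous, with $v'$ the derivative with respect to $b$.

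The scale on which actions are measured can be chosen freely.

**Lemma 1** *Let player 1 have diminishing returns, let $f:A\to\mathbb R$ be continuous and strictly increasing, and let $a^*\in\bar A$. Then*
$$\tilde u(a,b)=\int_{a^*}^a u'(s,b)\,df(s)$$
*has the same best responses as $u$, and has diminishing returns in the variable $f(a)$.*

*Proof* The derivative of $\tilde u$ with respect to $f(a)$ is $u'(a,b)$. For both payoff functions, $a$ is optimal against $q$ if and only if $u'(s,q)\ge0$ for $s<a$ and $u'(s,q)\le0$ for $s>a$. □

### 2.2 Discrete Fictitious Play

An FP starts in some round $k_0\ge1$ from arbitrary beliefs $(p_{k_0},q_{k_0})$ and satisfies
$$p_{k+1}=\frac{kp_k+\alpha_k}{k+1},\qquad q_{k+1}=\frac{kq_k+\beta_k}{k+1},\tag{1}$$
where $\alpha_k\in BR(q_k)$ and $\beta_k\in BR(p_k)$. Thus $k_0$ is the weight of the initial beliefs. Ties may be broken in any way.

### 2.3 Continuous Fictitious Play

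In logarithmic time, a CFP, or simply a *path*, is a solution of $\dot p=\alpha-p$, $\dot q=\beta-q$. Here $\alpha$ and $\beta$ are measurable, with $\alpha(t)\in BR(q(t))$ and $\beta(t)\in BR(p(t))$ for almost all $t$. The first equation means
$$p(t)=e^{t_0-t}p(t_0)+\int_{t_0}^t e^{s-t}\alpha(s)\,ds,\tag{2}$$
and the second is read in the same way. Allowing $\delta$-best responses defines a *$\delta$-path*. A path defined on all of $\mathbb R$ is *complete*, and then
$$p(t)=\int_{-\infty}^t e^{s-t}\alpha(s)\,ds,\qquad q(t)=\int_{-\infty}^t e^{s-t}\beta(s)\,ds.\tag{3}$$

Since $C(B)$ is separable, outside a single null set of times we have $\frac{d}{dt}\int f\,dq=\int f\,d(\beta-q)$ for all continuous $f$. The function $\mu(t)=\max_a u(a,q(t))$ is Lipschitz. If $a$ is optimal at time $t$, then $\mu(s)-u(a,q(s))$ has a minimum at $s=t$. Hence for almost all $t$,
$$\dot\mu=u(a,\beta)-\mu\quad\text{for every maximizer $a$ of }u(\cdot,q(t)).\tag{4}$$

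We shall use the following standard compactness property.

**Lemma 2** *Let $\delta_n\to0$. Every sequence of $\delta_n$-paths, defined on closed intervals that increase to an interval $J$, has a subsequence converging locally uniformly to a path on $J$.*

*Proof* By a diagonal argument it suffices to consider a compact interval. Pass to a subsequence along which the initial values and the measures $\alpha_n(s)\,ds$ and $\beta_n(s)\,ds$ converge weakly. The limit measures have Lebesgue measure as their time marginal, so they have the form $\alpha(s)\,ds$ and $\beta(s)\,ds$.

Formula (2) passes to the limit. The convergence is uniform, because the beliefs are uniformly Lipschitz in total variation. Thus $u(a,q_n(s))\to u(a,q(s))$ uniformly in $(a,s)$, and
$$\int\Big[\max_a u(a,q(s))-u(\alpha(s),q(s))\Big]ds=0.$$
The same holds for player 2. □

In particular, every limit point of a CFP lies on a complete path that is a limit of time shifts of the process. We call such a path a *limit path*.

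## 3 CFP in Concave-Affine Games

A game is *concave-affine* with *statistic* $\varphi$ if player 1 has diminishing returns and
$$v(a,b)=\varphi(a)g(b)+h(b)\tag{5}$$
for continuous functions $\varphi,g,h$. Adding a function of $a$ alone to $v$ would change nothing. The game is *nondegenerate* if

(N1) player 1 has a unique best response to each pure action $b$, and

(N2) the map $b\mapsto(g(b),h(b))$ is one-to-one.

Condition (N1) is automatic on an interval, and (N2) only excludes actions that are duplicates for player 2. Some condition is needed even in $2\times2$ games (Monderer and Sela, 1996).

Every $2\times n$ game is concave-affine, with $A=\{0,1\}$ and $\varphi(a)=a$, and Berger's nondegeneracy assumption implies (N1) and (N2). The form (5) also arises whenever $a$ is a price, a piece rate or a tax rate faced by a risk neutral opponent, whatever his technology.

**Theorem 1** *In a nondegenerate concave-affine game with a strictly monotone statistic, every CFP approaches equilibrium.*

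*Proof* Changing the signs of $\varphi$ and $g$ if necessary and applying Lemma 1, we may assume $\varphi(a)=a$. Let $x$ be the mean of $p$ and $\bar\alpha$ the mean of $\alpha$, so that $\dot x=\bar\alpha-x$. Define
$$r(p,q)=\max_a u(a,q)-u(x,q)\ge0.\tag{6}$$
We state the basic estimate for vector actions, since it will be needed again in Section 6.

**Lemma 3** *Let $A\subset\mathbb R^d$ have convex hull $\bar A$. Suppose that $u$ is continuous on $\bar A\times B$, concave and uniformly Lipschitz in $a$, and that every $u(\cdot,q)$ attains its maximum over $\bar A$ in $A$. Then along every path, for almost all $t$,*
$$\dot r\le-2r+u(\bar\alpha,\beta)-u(x,\beta).\tag{7}$$

*Proof* By concavity $\bar\alpha$ maximizes $u(\cdot,q)$, so (4) gives $\dot\mu=u(\bar\alpha,\beta)-\mu$.

The function $u(x(t),q(t))$ is Lipschitz. We split its increment over $[t,t+\varepsilon]$ into two parts. The change in $q$ contributes
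$$\varepsilon\,[u(x,\beta)-u(x,q)]+o(\varepsilon).$$
Since $x(t+\varepsilon)=(1-\varepsilon)x+\varepsilon\bar\alpha+o(\varepsilon)$, concavity shows that the change in $x$ contributes at least
$$\varepsilon\,[u(\bar\alpha,q)-u(x,q)]+o(\varepsilon)=\varepsilon r+o(\varepsilon).$$
Dividing by $\varepsilon$ and subtracting from $\dot\mu$ gives (7). □

Next we bound the last two terms of (7) by the derivative of a function of $x$. Let $B(x)$ be the set of maximizers of $xg(b)+h(b)$. The maximal value is convex in $x$, and $g(b)$ is a subgradient for each $b\in B(x)$. Hence outside a countable set $D$, both $g$ and $h$ are constant on $B(x)$. By (N2), $B(x)$ is then a single point $b(x)$, which depends continuously on $x\notin D$.

Enlarge $D$ to contain the endpoints of $\bar A$, and all of $A$ if $A$ is finite. Put
$$\gamma(x)=\begin{cases}u'(x,b(x)),&x\notin D,\\0,&x\in D,\end{cases}\qquad G(x)=\int_{\min A}^x\gamma(s)\,ds.\tag{8}$$
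The function $\gamma$ is bounded and Borel, and $x(t)$ is Lipschitz. Therefore $\frac{d}{dt}G(x)=\gamma(x)\dot x$ almost everywhere.

If $x(t)\notin D$, player 2 plays $b(x)$, and concavity yields
$$u(\bar\alpha,\beta)-u(x,\beta)\le\gamma(x)(\bar\alpha-x)=\gamma(x)\dot x.$$
For almost all $t$ with $x(t)\in D$ we have $\dot x=0$, so both sides vanish. By Lemma 3, the continuous function $V=r-G(x)$ satisfies
$$\dot V\le-2r.\tag{9}$$
Thus $V$ converges along a CFP and is constant on each of its limit paths.

It remains to show that a complete path with constant $V$ consists of equilibria. On such a path $r\equiv0$ by (9), and so $G(x(t))$ is constant. We claim that $x$ is constant.

If $A$ is an interval, $r=0$ says that $x$ is the unique best response, so $\bar\alpha=x$. If $A$ is finite, then for almost all $t$ with $\dot x\ne0$ we have $x\notin D$ and $\gamma(x)=0$. The two actions on either side of $x$ would then both be best responses to $b(x)$, contrary to (N1). This proves the claim.

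Now $\beta(t)$ is supported on the fixed set $B(x)$ for almost all $t$. By (3) so is $q(t)$, and hence $q(t)\in BR(p(t))$.

By strict concavity, $\alpha(t)$ is supported on one action or on two adjacent actions. There is only one such distribution with mean $x$. So $\alpha$ is constant almost everywhere, and (3) gives $p(t)=\alpha(t)\in BR(q(t))$ for almost all $t$. By continuity, $(p(t),q(t))$ is an equilibrium for all $t$. □

## 4 CFP with a Nonmonotone Statistic

On two points every statistic is monotone. The next result shows that the $2\times n$ theorem depends on this fact.

**Theorem 2** *Let $A\subset\mathbb R$ be a finite set or a compact interval. Let $\varphi:A\to\mathbb R$ be continuous, neither nondecreasing nor nonincreasing, and take at least three values. Then there are a nondegenerate concave-affine game with statistic $\varphi$ and $|B|=4$, and a nonempty open set of initial beliefs from which no CFP approaches equilibrium. The same initial beliefs work for all games with sufficiently close payoffs.*

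Thus, among one-to-one statistics on a finite set, the conclusion of Theorem 1 holds exactly for the monotone ones. The same is true among continuous statistics on an interval that are constant on no subinterval.

*Proof* We first find three actions with distinct values of $\varphi$, the middle action having the largest or the smallest value. Since $\varphi$ is not monotone, some triple has a strict extremum in the middle, say a maximum. Suppose its values are $(c,d,c)$, and take an action with a third value $e$. If $e<d$, use it in place of the outer action on its side. If $e>d$, combine it with the middle action and the outer action on its side.

After reflecting $A$ and transforming $\varphi$ affinely, if necessary, we have actions $L<M<H$ with
$$\varphi(L)=-\lambda<0,\qquad\varphi(M)=1,\qquad\varphi(H)=0.$$

We begin with an auxiliary game in which $u$ is only weakly concave. Let $B=\{1,2,3,4\}$ and
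$$v(a,b)=b\,\varphi(a)+h(b),\qquad h=(0,\varepsilon,0,-1/5),$$
where $\varepsilon>0$ is small. As $x=\int\varphi\,dp$ increases, player 2's best response runs through $1,2,3,4$, with switches at $-\varepsilon$, $\varepsilon$ and $1/5$.

Let $u(\cdot,b)$ be piecewise linear, with slope $2$ below $L$, slope $c_0(b)$ on $(L,M)$, slope $c_1(b)$ on $(M,H)$, and slope $-2$ above $H$, where
$$c_0=(1,\,0,\,-1,\,-1/2),\qquad c_1=(1,\,-1,\,-1,\,-1/2).$$
Put $y_i=\int c_i\,dq$, so that $y_0\ge y_1$. Player 1's unique best response is $L$ if $y_0<0$, it is $M$ if $y_1<0<y_0$, and it is $H$ if $y_1>0$.

For small $\eta>0$ consider the compact set
$$K=\{(p,q):\ -3\varepsilon\le x\le-2\varepsilon,\ \ q(\{1\})\ge1-\eta\}.\tag{10}$$
Its interior is nonempty. On $K$ the unique best responses are $H$ and $1$. Since $\varphi(H)=0$, the set $K$ contains no equilibrium.

**Lemma 4** *If $\eta$ is small, and $\varepsilon$ is small given $\eta$, then every path of the auxiliary game that starts in $K$ at time $0$ is in the interior of $K$ at some time $t\ge1$.*

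*Proof* The pair $(H,1)$ is played until $x=-\varepsilon$, at time $t_0$ say. Put
$$T=e^{t-t_0},\qquad X=Tx,\qquad Y_i=Ty_i.$$
While $(a,b)$ is played, $dX/dT=\varphi(a)$ and $dY_i/dT=c_i(b)$. Set
$$\sigma=\frac4{5\lambda+1},\qquad R=\frac{3-\lambda\sigma}2>\frac{11}{10}.$$
The table lists the phases that follow $T=1$, their durations in $T$, and the state at the end of each. Entries are correct up to $O(\varepsilon+\eta)$, with constants depending only on $\lambda$.

| Play | Ends when | Duration | $X$ | $Y_0$ | $Y_1$ |
|---|---|---|---|---|---|
| start | | | $0$ | $1$ | $1$ |
| $(H,2)$ | $Y_1=0$ | $1$ | $0$ | $1$ | $0$ |
| $(M,2)$ | $x=\varepsilon$ | $0$ | $0$ | $1$ | $0$ |
| $(M,3)$ | $x=1/5$ | $1/2$ | $1/2$ | $1/2$ | $-1/2$ |
| $(M,4)$ | $Y_0=0$ | $1$ | $3/2$ | $0$ | $-1$ |
| $(L,4)$ | $x=1/5$ | $\sigma$ | $3/2-\lambda\sigma$ | $-\sigma/2$ | $-\sigma/2-1$ |
| $(L,3)$ | $x=\varepsilon$ | $3/(2\lambda)-\sigma$ | $0$ | $-R/\lambda$ | $-R/\lambda-1$ |
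| $(L,2)$ | $x=-\varepsilon$ | $0$ | $0$ | $-R/\lambda$ | $-R/\lambda-1$ |
| $(L,1)$ | $Y_0=0$ | $R/\lambda$ | $-R$ | $0$ | $-1$ |
| $(M,1)$ | $Y_1=0$ | $1$ | $1-R$ | $1$ | $0$ |

At each switch only one player is indifferent. The other's unique best response moves the relevant variable across its threshold at a nonzero rate. Hence every path from $K$ follows this sequence.

Fix $\eta$ so small that, for all small $\varepsilon$, the last phase ends with $X<-1/20$. It ends at a time $T_*$ that is bounded independently of $\varepsilon$. From then on $(H,1)$ is played and $X$ is constant, until $x=X/T$ reaches $-\varepsilon$.

On the way, $x=-5\varepsilon/2$ at some $T\ge1/(50\varepsilon)$. At this moment
$$q(\{1\})\ge1-T_*/T\ge1-50\,T_*\varepsilon.$$
For small $\varepsilon$ the right side exceeds $1-\eta$, and $t\ge\log T\ge1$. □

There is a $\delta>0$ such that every $\delta$-path starting in $K$ is in $K$ again at some time $t\ge1$. Otherwise Lemma 2 would give a path that starts in $K$ and avoids its interior for all $t\ge1$, contrary to Lemma 4. By iteration,
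$$\text{every $\delta$-path starting in $K$ visits $K$ at arbitrarily late times.}\tag{11}$$

If a game is close enough to the auxiliary game in the supremum norm, its paths are $\delta/2$-paths of the auxiliary game. By compactness it also has no equilibrium in $K$. So none of its paths from $K$ approaches equilibrium.

Finally, approximate the four concave functions $u(\cdot,b)$ by smooth strictly concave functions, without ties on $A$ if $A$ is finite. This gives the required game. □

## 5 CFP in Games with Complements and Substitutes

We now let both payoffs be nonlinear in the opponent's action. No nondegeneracy condition is needed in this section.

**Theorem 3** *Let both players have diminishing returns. Suppose that $u'(a,b)$ is strictly increasing in $b$ and $v'(a,b)$ is strictly decreasing in $a$. Then every CFP approaches equilibrium.*

*Proof* The idea is to measure each player's action by its effect on the other's marginal payoff at an equilibrium. The interpolated game on $\bar A\times\bar B$ is continuous and concave in own actions, so it has a pure equilibrium $(a^*,b^*)$.

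If $a^*$ is interior to $\bar A$, let $g(b)$ be a convex combination of the two one-sided derivatives of $u(\cdot,b)$ at $a^*$. Choose the weights, independently of $b$, so that $g(b^*)=0$. If $a^*$ is an endpoint, put $g(b)=u'(a^*,b)-u'(a^*,b^*)$, using the one-sided derivative.

In both cases $g$ is continuous and strictly increasing, $g(b^*)=0$, and
$$u'(s,b)\ge g(b)\ \text{ for }s<a^*,\qquad u'(s,b)\le g(b)\ \text{ for }s>a^*.\tag{12}$$
For a given $s$, equality in (12) holds either for all $b$ or for none. Indeed, by strict concavity equality requires that $A$ be finite and that $s$ lie in a segment of the interpolation whose closure contains $a^*$. There $g(b)-u'(s,b)$ is either a constant or a fixed multiple of the nonzero jump of $u'(\cdot,b)$ at $a^*$.

The same construction for player 2 gives a strictly decreasing function of $a$, which we call $-f$, with $f(a^*)=0$. Define
$$\tilde u(a,b)=\int_{a^*}^a u'(s,b)\,df(s),\qquad\tilde v(a,b)=\int_{b^*}^b v'(a,s)\,dg(s).$$
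By Lemma 1 this game has the same paths and equilibria as the original one. From (12) and its counterpart for player 2,
$$\tilde u(a,b)\le f(a)g(b),\qquad\tilde v(a,b)\le-f(a)g(b).\tag{13}$$
Whether the first inequality is an equality depends only on $a$. Let $A_0\subset A$ be the set where it is. Define $B_0\subset B$ in the same way from the second inequality. Then $\tilde u+\tilde v\le0$ on $A\times B$, with equality exactly on $A_0\times B_0$.

Put
$$W(p,q)=\max_a\tilde u(a,q)+\max_b\tilde v(p,b).$$
Since $\tilde u(a^*,\cdot)=0$ and $\tilde v(\cdot,b^*)=0$, we have $W\ge0$. By (4), applied to both players,
$$\dot W=-W+(\tilde u+\tilde v)(\alpha,\beta)\le-W.\tag{14}$$

On a complete path $W$ is bounded backward in time, so (14) forces $W\equiv0$. Then $(\tilde u+\tilde v)(\alpha,\beta)=0$ almost everywhere. Thus $\alpha$ and $\beta$ are supported on $A_0$ and $B_0$, and by (3) so are $p$ and $q$. Consequently
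$$\tilde u(p,q)+\tilde v(p,q)=0=W(p,q),$$
which says that $(p,q)$ is an equilibrium. Every complete path, and in particular every limit path, consists of equilibria. □

It is natural to ask whether Theorems 1 and 3 have a common extension that requires monotone marginal payoffs of just one player. They do not.

**Proposition 1** *There is a nonempty open set of $4\times4$ games in which both players have diminishing returns, $u'$ is strictly decreasing in $b$, and no CFP from a certain nonempty open set of initial beliefs approaches equilibrium.*

*Proof* On $\{1,2,3,4\}^2$ let
$$u(a,b)=-|a+b-5|,\qquad v(a,b)=b\,\varphi(a)+h(b),$$
with $\varphi=(0,-1,1,0)$ and $h=(0,\varepsilon,\varepsilon,0)$. Player 2 switches at $x=-\varepsilon$, $0$ and $\varepsilon$. Best responses are symmetric under $(a,b)\mapsto(5-a,5-b)$. Define $K$ by (10), and let $K'$ be its mirror image. As before, neither set contains an equilibrium.

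Use $T$ and $X$ as in Lemma 4, and let $Y_i=T\,[u(i+1,q)-u(i,q)]$ for $i=1,2,3$. Up to errors $O(\varepsilon+\eta)$, a path from $K$ runs as follows.

1. The pair $(4,1)$ is played until $x=-\varepsilon$. Here $T=1$ and $Y=(1,1,1)$.
2. The pair $(4,2)$ is played for duration $1$, until $Y=(2,2,0)$.
3. After short phases $(3,2)$ and $(3,3)$, the pair $(3,4)$ is played for duration $2$. Now $X=2$ and $Y=(0,0,-2)$.
4. After a short phase $(2,4)$, the pair $(1,4)$ is played and $X$ stays constant.

All switches are transversal and involve one player at a time. The last phase reaches $x=5\varepsilon/2$ with $q(\{4\})=1-O(\varepsilon)$. For suitable $\eta$ and $\varepsilon$, this point is interior to $K'$.

By symmetry and Lemma 2, statement (11) holds for $K\cup K'$. So convergence fails in all nearby games. Subtracting a small positive multiple of $a^2+ab$ from $u$ makes all the required inequalities strict. □

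## 6 CFP in Disclosure Games

The energy argument also applies when player 1 chooses many numbers at once, provided a function like $G$ exists. This is the case in games of verifiable disclosure, as studied by Milgrom (1981), Dye (1985), and Hart, Kremer and Perry (2017).

A sender, player 2, has a type $\theta$ from a finite set, drawn with probability $\pi_\theta>0$. He sends a message $m$ from a nonempty finite set $\mathcal M_\theta$, which describes the evidence available to him. Let $\mathcal M=\bigcup_\theta\mathcal M_\theta$. The receiver, player 1, sees the message and chooses a reward $y$ from a compact interval $I$. The sender's payoff is $y$. The receiver's payoff is $w_\theta(y)$, where $w_\theta$ is continuously differentiable and strictly concave. We call this a *disclosure game*.

We consider fictitious play in the strategic form, so complete strategies are observed. The receiver chooses a policy $a\in I^{\mathcal M}$, the sender chooses $b\in\prod_\theta\mathcal M_\theta$, and
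$$u(a,b)=\sum_\theta\pi_\theta w_\theta(a_{b(\theta)}),\qquad v(a,b)=\sum_\theta\pi_\theta a_{b(\theta)}.$$
Let $x\in I^{\mathcal M}$ be the mean of $p$, that is, the receiver's average policy. Let $y_\theta=\max_{m\in\mathcal M_\theta}x_m$ be the reward that type $\theta$ can secure against it.

**Theorem 4** *In every disclosure game and along every CFP, the pair $(x(t),q(t))$ converges to the set of Nash equilibria, and each reward $y_\theta(t)$ converges.*

*Proof* Write $q(m|\theta)$ and $\beta(m|\theta)$ for the probabilities that type $\theta$ sends $m$. Let
$$G(x)=\sum_\theta\pi_\theta w_\theta(y_\theta).$$
This is the payoff the receiver would get by committing to $x$.

If $\beta(m|\theta)>0$, then $x_m=y_\theta$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree, so we may also assume $\dot x_m=\dot y_\theta$. By concavity,
$$u(\bar\alpha,\beta)-u(x,\beta)\le\sum_{\theta,m}\pi_\theta\,\beta(m|\theta)\,w_\theta'(x_m)\,\dot x_m=\frac d{dt}G(x).$$
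By Lemma 3, $V=r-G(x)$ again satisfies (9), and so it is constant on limit paths.

Consider any complete path with constant $V$. Then $r\equiv0$, so $x(t)$ is a best response to $q(t)$. If $m$ has positive probability under $q(t)$, all optimal policies give it the same reward. Hence $\dot x_m=\bar\alpha_m-x_m=0$ at almost all such times. By (2) a positive probability stays positive, so $x_m$ is constant from then on.

For almost all $t$, the inequality $\beta(m|\theta)>0$ implies $q(m|\theta)>0$. This is because $\dot q=\beta-q$, and the derivative of $q(m|\theta)$ vanishes almost everywhere on its zero set. It follows that $\dot y_\theta=0$ almost everywhere, so each $y_\theta$ is constant.

Now let $q(m|\theta)>0$ at time $t$. By (3), at some earlier time we had both $q(m|\theta)>0$ and $x_m=y_\theta$. Neither $x_m$ nor $y_\theta$ has changed since. Thus $m$ is optimal for $\theta$ at time $t$, and $(x(t),q(t))$ is an equilibrium.

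Finally, equilibria $(x,q)$ yield only finitely many reward vectors. To see this, group the types by their reward $y$. Each message sent by a group is sent by no other group, and $y$ is the optimal reward for it. Summing over these messages shows that $y$ is the unique maximizer of $\sum\pi_\theta w_\theta$, where the sum runs over the group. So the partition into groups determines the reward vector.

The limit set of $(y_\theta(t))_\theta$ is therefore finite. It is also connected, and hence a single point. □

## 7 FP in These Games

Convergence of every CFP path does not by itself supply the information needed for the discrete process; see the discussion in Viossat and Zapechelnyuk (2013). The function $V$ does.

**Corollary 1** *Theorems 1, 3 and 4 hold for every FP, with any initial beliefs and any tie-breaking. Theorem 2 and Proposition 1 hold for FP whenever the initial weight $k_0$ is sufficiently large.*

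*Proof* Given an FP, put $\alpha(t)=\alpha_k$ and $\beta(t)=\beta_k$ for $\log k\le t<\log(k+1)$. Define $z(t)=(p(t),q(t))$ by (2). Then $z(\log k)=(p_k,q_k)$, and from time $\log k$ on, $z$ is an $O(1/k)$-path. The nonconvergence statements now follow from (11).

By Lemma 2, limits of time shifts of $z$ are complete paths, and every limit point lies on one of them. This is all that the proof of Theorem 3 requires. For Theorems 1 and 4 it remains to show that $V(z(t))$ converges, since $V$ is then constant on limit paths.

Let $C$ be the set of numbers $c$ such that $V\equiv c$ on some complete path. In Theorem 4 this set is finite, because there are finitely many equilibrium reward vectors.

In Theorem 1, such a path has constant $x$ and $c=-G(x)$. If $x\notin D$, then $x$ is an interior maximizer of $u(\cdot,b(x))$, so $\gamma(x)=0$. If $x\in D$, then $\gamma(x)=0$ by definition. The Lipschitz function $G$ has derivative $\gamma$ almost everywhere, and therefore maps $\{\gamma=0\}$ to a null set. In both cases $C$ contains no interval.

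Suppose that $V(z(t))$ does not converge. Choose $c\notin C$ and $c'$ with
$$\liminf V(z(t))<c<c'<\limsup V(z(t)).$$
There are intervals $[t_n,t_n']$ with $t_n\to\infty$ on which $V(z(t))\ge c$, with $V(z(t_n))=c$ and $V(z(t_n'))=c'$. A subsequence of $z(t_n+\cdot)$ converges to a path on which $V$ equals $c$ at time $0$ and, by (9), is nonincreasing.

Along this subsequence $t_n'-t_n\to\infty$, since otherwise $V$ would reach $c'$ at a nonnegative time on the limit path. Hence $V\equiv c$ on that path for all $t\ge0$. Shifting it forward and applying Lemma 2 once more gives a complete path with $V\equiv c$. This contradicts $c\notin C$. □

The convergence proof is unchanged if in round $k$ the players choose only $\delta_k$-best responses, with $\delta_k\to0$.

## References

1. Benaïm, M., Hofbauer, J. and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization* **44**, 328-348.
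2. Berger, U. (2003). Fictitious play in $2\times n$ games. Preprint. Published in *Journal of Economic Theory* **120** (2005), 139-154.
3. Berger, U. (2008). Learning in games with strategic complementarities revisited. *Journal of Economic Theory* **143**, 292-301.
4. Brown, G. W. (1951). Iterative solution of games by fictitious play. *In* "Activity Analysis of Production and Allocation" (T. C. Koopmans, Ed.), New York, Wiley.
5. Corchón, L. C. and Mas-Colell, A. (1996). On the stability of best reply and gradient systems with applications to imperfectly competitive models. *Economics Letters* **51**, 59-65.
6. Dye, R. A. (1985). Disclosure of nonproprietary information. *Journal of Accounting Research* **23**, 123-145.
7. Ghosh, A. (2026). Continuous best-response dynamics in concave games. arXiv:2612.39751.
8. Harris, C. (1998). On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior* **22**, 238-259.
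9. Hart, S., Kremer, I. and Perry, M. (2017). Evidence games: truth and commitment. *American Economic Review* **107**, 690-713.
10. Hofbauer, J. (1995). Stability for the best response dynamics. Mimeo, University of Vienna.
11. Hofbauer, J. and Sorin, S. (2006). Best response dynamics for continuous zero-sum games. *Discrete and Continuous Dynamical Systems B* **6**, 215-224.
12. Krishna, V. (1992). Learning in games with strategic complementarities. Working Paper 92-073, Harvard Business School.
13. Liang, H., Mohammadi, S. and Zhang, K. (2026). Fictitious play when agents are not expected-utility maximizers: a geometric analysis in 2-action games. arXiv:2611.17286.
14. Milgrom, P. (1981). Good news and bad news: representation theorems and applications. *Bell Journal of Economics* **12**, 380-391.
15. Milgrom, P. and Roberts, J. (1991). Adaptive and sophisticated learning in normal form games. *Games and Economic Behavior* **3**, 82-100.
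16. Miyasawa, K. (1961). On the convergence of the learning process in a $2\times2$ non-zero-sum two person game. Research Memorandum No. 33, Princeton University.
17. Monaco, A. J. and Sabarwal, T. (2016). Games with strategic complements and substitutes. *Economic Theory* **62**, 65-91.
18. Monderer, D. and Sela, A. (1996). A $2\times2$ game without the fictitious play property. *Games and Economic Behavior* **14**, 144-148.
19. Monderer, D. and Shapley, L. S. (1996). Fictitious play property for games with identical interests. *Journal of Economic Theory* **68**, 258-265.
20. Robinson, J. (1951). An iterative method of solving a game. *Annals of Mathematics* **54**, 296-301.
21. Shapley, L. S. (1964). Some topics in two-person games. *In* "Advances in Game Theory", pp. 1-28, Princeton University Press.
22. Viossat, Y. and Zapechelnyuk, A. (2013). No-regret dynamics and fictitious play. *Journal of Economic Theory* **148**, 825-842.
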